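\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The largest rank of a nearly Gaussian projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how close to Gaussian a rank $k$ orthogonal projection of an $n$-dimensional random vector can be, when the components are independent, have mean zero and variance one, and are each at Kolmogorov distance at least $\delta$ from the standard normal law. For $k\le n/2$ and $\delta$ below an absolute constant, the smallest possible error, for smooth test functions or in Wasserstein distance, is $\sqrt{k}\exp(-\Theta(n/(\delta^2k)))$. For fixed $\delta$, the largest rank at which a central limit theorem can hold is thus of order $n/\log n$. The lower bound applies to every subspace and needs no further moments. It is matched by an explicit sequence of log-concave random variables which are not identically distributed.
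\end{abstract}
\maketitle

\section{Introduction}

The central limit theorem says that a weighted sum of many independent random variables is usually close to Gaussian. Cram\'er's theorem says that it is never exactly Gaussian unless every summand is. This paper measures the room between these two statements when many weighted sums are considered at once.

Throughout, $X_1,\ldots,X_n$ are independent, not necessarily identically distributed, with $\E X_r=0$ and $\E X_r^2=1$. The vectors $\theta_i=(\theta_i^1,\ldots,\theta_i^n)$, $1\le i\le k$, are orthonormal, and $S_n\in\R^k$ has components
$$S_n^i=\sum_{r=1}^n\theta_i^rX_r.$$
With $Z$ a standard Gaussian vector in $\R^k$ and $H_g$ the Hessian of $g$, put
$$\Delta=\sup\Big\{\big|\E g(S_n)-\E g(Z)\big|:\ g\in C_c^2(\R^k),\ |\nabla g|\le1,\ \|H_g\|_{op}\le1\Big\}.$$
This is at most the quadratic Wasserstein distance $\W_2(S_n,Z)$. Write $B=\max_r\E X_r^4$, which may be infinite.

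Meckes \cite[Theorem 2]{meckes} bounded $\Delta$ in this setting. If $B$ is bounded and the $\theta_i$ point to corners of the cube, her bound is $O(k^3/\sqrt n)$, which allows $k=o(n^{1/6})$. The recent inequality of Fang, Su, Wang and Wang \cite[Corollary 2.2]{fsww} gives $\W_2(S_n,Z)=O(k/\sqrt n)$ in the same situation, and this is optimal in the worst case. Particular laws and directions can do better because of cancellation. For instance, Klartag and Sodin \cite{ks} showed that when $k=1$ and $B$ is bounded, most directions give a Kolmogorov error of order at most $1/n$. Our question is how far such improvements can go if both the laws and the directions are chosen as favorably as possible.

Gaussian components must of course be excluded. Let
$$\delta_r=\sup_{t\in\R}\big|\P[X_r\le t]-\Phi(t)\big|,$$
where $\Phi$ is the standard normal distribution function. Below, $c$ and $C$ are positive absolute constants which may change from line to line, and the total variation distance $d_{TV}$ takes values in $[0,1]$. The basic result is the following.

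\begin{thm}\label{lower}
Suppose that $\delta_r\ge\delta>0$ for each $r$. Then for every $k\le n$ and all orthonormal $\theta_1,\ldots,\theta_k$,
$$\Delta\ge\sqrt k\,\exp\left(-\frac{Cn}{\delta^2k}\right).$$
If $B<\infty$, then also
$$d_{TV}(S_n,Z)\ge1-\frac Bk\exp\left(\frac{Cn}{\delta^2k}\right).$$
\end{thm}

The first bound is attained, simultaneously in $n$, $k$ and $\delta$, up to the constant in the exponent.

\begin{thm}\label{example}
There is an absolute constant $\delta_0>0$ such that for each $\delta\in(0,\delta_0]$ there is an infinite sequence $X_1,X_2,\ldots$ of independent random variables, of mean zero and variance one, with the following properties.
\begin{enumerate}
\item Each $X_r$ has a log-concave density, satisfies $\E e^{tX_r}\le e^{t^2}$ for all $t\in\R$, and has $\delta_r\ge\delta$.
\item Whenever $1\le k\le n/2$, there are orthonormal $\theta_1,\ldots,\theta_k\in\R^n$ for which
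$$\max\big\{\Delta,\ \W_2(S_n,Z),\ d_{TV}(S_n,Z)\big\}\le\sqrt k\,\exp\left(-\frac{cn}{\delta^2k}\right).$$
If $n$ is a power of two, one can take $|\theta_i^r|=1/\sqrt n$ for all $i$ and $r$.
\end{enumerate}
\end{thm}

To see what this means for the rank, fix $\delta\le\delta_0$ and let $n\to\infty$. For the sequence of Theorem \ref{example}, there are projections of every rank $k\le cn/(\delta^2\log n)$ within $n^{-1/2}$ of Gaussian. Along powers of two they are given by corners of the cube, as in the example of \cite{meckes}. On the other hand, if $k\ge Cn/(\delta^2\log n)$ with $C$ large enough, then $\Delta\to\infty$ for all laws with $\delta_r\ge\delta$ and all subspaces. If the fourth moments stay bounded, then $S_n$ and $Z$ are even asymptotically singular.

The laws in Theorem \ref{example} have to vary with $r$. For copies of one fixed non-Gaussian law with all moments finite, the rank is limited to a power of $n$ smaller than one; see the remarks in Section \ref{proofs}.

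\medskip

Theorem \ref{lower} is a case of a more general inequality, in which some of the components may be Gaussian. Let $\sigma_r^2=\sum_{i=1}^k(\theta_i^r)^2$ be the contribution of $X_r$ to $\E|S_n|^2=k$.

\begin{thm}\label{general}
Let
$$\Lambda=\frac1k\sum_{r=1}^n\sigma_r^3\delta_r,\qquad K=\min\left\{\frac nk,\,B\right\},$$
and suppose that $\Lambda>0$. Put $\eta_0=K^{-80}\exp(-C/\Lambda^2)$. Then $\Delta\ge\sqrt k\,\eta_0$, and if $B<\infty$, then
$$d_{TV}(S_n,Z)\ge1-\frac{32B}{k\eta_0^2}.$$
\end{thm}

For $k=1$ we have $\Lambda=\sum_r|\theta_1^r|^3\delta_r$, so this can be read as a reverse Berry--Esseen inequality. No attempt has been made to optimize the exponent $80$.

The closest earlier work concerns the stability of Cram\'er's theorem on the line. Suppose that $k=1$ and that $S_n$ is at Kolmogorov distance $\epsilon$ from $Z$. Sapogov's inequality, with the refinements of Senatov and of Chistyakov and Golinskii, is given by Bobkov, Chistyakov and G\"otze \cite[Theorem 2.3]{bcg1} in the form
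$$\delta_r\le\frac{C}{\sigma_r\sqrt{\log(1/\epsilon)}}\,\min\left\{\frac1{\sqrt{\sigma_r}},\ \log\log\frac{e^e}{\epsilon}\right\}.$$
Maloshevskii \cite{mal} showed that the order $1/\sqrt{\log(1/\epsilon)}$ is correct for two summands. For $n$ summands and fixed $\delta$, the displayed bound gives $\epsilon\ge\exp(-Cn\log^2n)$. Since $\Delta\le C\sqrt\epsilon$ by Chebyshev's inequality, Theorems \ref{lower} and \ref{example} show that the best possible $\epsilon$ is $\exp(-\Theta(n))$. In high dimensions there is the additional factor $\sqrt k$, which turns an exponentially small obstruction into a restriction on the rank.

The proof of Theorem \ref{general} follows Sapogov in truncating the summands and studying their Laplace transforms in a large disc. To avoid logarithmic losses, it controls these transforms on average over all the summands. This is done by applying the trace inequality behind Welch's bound \cite{welch} to the cumulant tensors of the truncated projection. The laws in Theorem \ref{example} are built from Gaussian densities multiplied by periodic functions, a type of law studied for other purposes in \cite{bcg2}. The point here is that when their phases are equally spaced, convolution cancels all the low harmonics exactly.

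\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{lower} from Theorem \ref{general}]
Since $\sum_r\sigma_r^2=k$, H\"older's inequality gives $\sum_r\sigma_r^3\ge k^{3/2}n^{-1/2}$, so $\Lambda\ge\delta\sqrt{k/n}$. Also $K\le e^{n/k}$ and $\delta\le1$. Hence $\eta_0\ge\exp(-Cn/(\delta^2k))$. The factor $32$ can be absorbed into the exponential because $n/(\delta^2k)\ge1$.
\end{proof}

Two classical inequalities are needed for Theorem \ref{general}. The first is Carath\'eodory's: if $\psi(z)=\sum_{j\ge1}b_jz^j$ is analytic on $|z|\le R$ and $\re\psi\le h$ there, then $|b_j|\le2hR^{-j}$. The second is Esseen's smoothing inequality \cite[XVI.3]{feller}: for a centered random variable $\xi$ and $\sigma,T>0$,
$$\sup_x\big|\P[\xi\le x]-\Phi(x/\sigma)\big|\le C\int_{-T}^T\frac{|\E e^{it\xi}-e^{-\sigma^2t^2/2}|}{|t|}\,dt+\frac C{\sigma T}.$$

Let $v_r=(\theta_1^r,\ldots,\theta_k^r)\in\R^k$, so that $|v_r|=\sigma_r\le1$, $S_n=\sum_rX_rv_r$ and $\sum_rv_rv_r^T=I_k$. Indices with $v_r=0$ play no role and are omitted. Put
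$$u_r=\frac{v_r}{\sigma_r},\qquad\rho_{rs}=\inprod{u_r}{u_s},\qquad\xi_r=\sigma_rX_r,\qquad W_r=\inprod{u_r}{S_n}=\sum_s\rho_{rs}\xi_s.$$
Then $\rho_{rr}=1$, and
\begin{equation}\label{frame}
\sum_r\sigma_r^2=k,\qquad\sum_r\sigma_r^2\rho_{rs}^2=1\quad\text{for each }s.
\end{equation}
Let $G$ be a standard normal random variable. For a real random variable $W$, define
$$d(W)=\sup\big\{|\E f(W)-\E f(G)|:\ f\in C^2(\R),\ |f|,|f'|,|f''|\le1\big\}.$$
The first lemma reduces the problem to the average
$$\eta=\frac1k\sum_r\sigma_r^2\,d(W_r).$$

\begin{lemma}\label{reduce}
We have $\Delta\ge\sqrt k\,\eta$. If $B<\infty$ and $\eta>0$, then $1-d_{TV}(S_n,Z)\le32B/(k\eta^2)$.
\end{lemma}

\begin{proof}
Take functions $f_r$ as in the definition of $d$, and let
$$g(x)=\frac1{\sqrt k}\sum_r\sigma_r^2f_r(\inprod{u_r}{x}).$$
For a unit vector $y$,
$$|\inprod{\nabla g}{y}|\le\frac1{\sqrt k}\sum_r\sigma_r|\inprod{v_r}{y}|\le1,\qquad|\inprod{H_gy}{y}|\le\frac1{\sqrt k}\sum_r\inprod{v_r}{y}^2=\frac1{\sqrt k}.$$
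The $f_r$ can be chosen so that $m=\E g(S_n)-\E g(Z)$ is arbitrarily close to $\sqrt k\,\eta$. Since $g$ is bounded, multiplying it by a slowly varying cutoff changes $m$ and the two derivative bounds arbitrarily little. This proves the first claim.

For the second, let $S^{(s)}=S_n-X_sv_s$, which is independent of $X_s$. By Taylor's formula and the bound on $H_g$,
\begin{align*}
\|g(S_n)-g(S^{(s)})\|_{L_2}&\le\big\|\langle\nabla g(S^{(s)}),v_s\rangle\big\|_{L_2}+\frac{\sigma_s^2\sqrt B}{2\sqrt k}\\
&\le\big\|\inprod{\nabla g(S_n)}{v_s}\big\|_{L_2}+\frac{3\sigma_s^2\sqrt B}{2\sqrt k}.
\end{align*}
The Efron--Stein inequality \cite[Chapter 3]{blm} now gives
$$\Var g(S_n)\le\sum_s\E\big(g(S_n)-g(S^{(s)})\big)^2\le2+\tfrac92B\le7B,$$
and the Gaussian Poincar\'e inequality gives $\Var g(Z)\le1$. Apply Chebyshev's inequality to the set on which $g$ exceeds the midpoint of its two means. This yields $1-d_{TV}(S_n,Z)\le4(7B+1)/m^2\le32B/m^2$.
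\end{proof}

From now until the end of the proof of Theorem \ref{general}, $N$ is a parameter which is at least a sufficiently large absolute constant $N_0$. Set
$$\eps=e^{-N^2/1000},\qquad R=10^{-6}N,\qquad\text{so that}\quad e^{10RN}=\eps^{-1/100}.$$
Fix a smooth function $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Logarithms of Laplace transforms are taken to vanish at the origin.

\begin{lemma}\label{laplace}
Let $V$ be a finite sum of independent centered random variables, each bounded in absolute value by $2N$. Suppose that $\E V^2\le1$ and $d(V)\le\eps$. Then on the complex disc $|z|\le2R$ the function $\E e^{zV}$ has no zeros, and
$$\left|\log\E e^{zV}-\frac{z^2}2\right|\le\sqrt\eps.$$
\end{lemma}

\begin{proof}
Testing with $1-\chi(2x/N)$ gives $\P[|V|>N]\le C\eps$. Let $P_l$ denote the partial sums of $V$. Since $\P[|V-P_l|\le2]\ge3/4$, Ottaviani's inequality gives
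$$\P\Big[\max_l|P_l|>N+2\Big]\le\tfrac43\,\P[|V|>N]\le C\eps.$$
We iterate this as in Hoffmann-J\o rgensen's inequality \cite{hj}. Let $l_0=0$, and let $l_{j+1}$ be the first $l>l_j$ with $|P_l-P_{l_j}|>3N$, or $\infty$ if there is none. By independence, $\P[l_{j+1}<\infty]\le C\eps\,\P[l_j<\infty]$. Each completed increment $P_{l_{j+1}}-P_{l_j}$ is at most $5N$ in absolute value. Therefore
$$\P[|V|>5Nj]\le\P[l_j<\infty]\le(C\eps)^j\qquad(j\ge1),$$
and so
$$\E\big[e^{2R|V|};\,|V|>5N\big]\le\sum_{j\ge1}\eps^{-(j+1)/100}(C\eps)^j\le C\eps^{0.98}.$$
The same estimate holds for $G$.

For $|z|\le2R$, the function $x\mapsto e^{zx}\chi(x/(5N))$ and its first two derivatives are bounded by $CN^2\eps^{-1/50}$. Testing with its real and imaginary parts and adding the tails gives $|\E e^{zV}-e^{z^2/2}|\le CN^2\eps^{0.98}$. As $|e^{-z^2/2}|\le\eps^{-1/100}$, it follows that $|e^{-z^2/2}\E e^{zV}-1|\le\frac12\sqrt\eps$, which implies the lemma.
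\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
We will show that there is an absolute constant $C_1$ such that, for $N\ge N_0$,
\begin{equation}\label{claim}
\eta\le e^{-N^2}\quad\text{and}\quad K\le e^{N^2/80}\qquad\Longrightarrow\qquad\Lambda\le\frac{C_1}N.
\end{equation}
Granting this, take $N^2=N_0^2+80\log K+(2C_1/\Lambda)^2$. The second hypothesis holds and the conclusion fails, so $\eta>e^{-N^2}$. Since $\Lambda\le1$, this gives $\eta\ge\eta_0$, and Lemma \ref{reduce} finishes the proof. Assume, then, the two hypotheses of \eqref{claim}.

\medskip

The first step is to truncate. Let $\omega_r=\E[\xi_r^2;\,|\xi_r|>N]$. The variable $W_r-\xi_r$ is independent of $\xi_r$ and lies in $[-2,2]$ with probability at least $3/4$. When it does and $|\xi_r|>N$, we have $|W_r|\ge|\xi_r|/2$. Using $\E W_r^2=1$ and the test function $f(x)=x^2\chi(4x/N)$, we get
$$\frac3{16}\,\omega_r\le\E\big[W_r^2;\,|W_r|>N/2\big]\le1-\E f(W_r)\le CN^2d(W_r)+Ce^{-N^2/40}.$$
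Thus $\sum_r\sigma_r^2\omega_r\le Cke^{-N^2/40}$. Also $\omega_r/\sigma_r^2\le\min\{1,B\sigma_r^2\}$, so $\sum_r\omega_r/\sigma_r^2\le Kk$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{omega}
\sum_r\omega_r\le Ck\sqrt K\,e^{-N^2/80}\le Cke^{-N^2/160}\le k\eps^6.
\end{equation}
Define
$$Y_r=\xi_r\mathbf 1_{\{|\xi_r|\le N\}}-\E\big[\xi_r\mathbf 1_{\{|\xi_r|\le N\}}\big],\qquad V_r=\sum_s\rho_{rs}Y_s.$$
Then $|Y_r|\le2N$, $\E Y_r^2\le\sigma_r^2$ and $\E(\xi_r-Y_r)^2\le\omega_r$. In particular $\E V_r^2\le1$ and $d(V_r)\le d(W_r)+(\sum_s\rho_{rs}^2\omega_s)^{1/2}$. By \eqref{frame} and \eqref{omega},
$$\sum_r\sigma_r^2d(V_r)\le k\eta+\Big(k\sum_s\omega_s\Big)^{1/2}\le k\eps^2.$$
Hence the set $\G=\{r:d(V_r)\le\eps\}$ satisfies
\begin{equation}\label{bad}
\sum_{r\notin\G}\sigma_r^2\le k\eps.
\end{equation}

\medskip

Next, consider the cumulants of the $Y_s$. Let $M_s(z)=\E e^{zY_s}$, and write, near the origin,
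$$\psi_s(z)=\log M_s(z)=\sum_{j\ge2}a_{sj}\left(\frac z{2R}\right)^j.$$
Put $Q=4R^2e^{4RN}$, so that $1\le Q\le\eps^{-1/100}$. Since $Y_s$ is centered and bounded by $2N$, Taylor's formula gives
\begin{equation}\label{crude}
|M_s(\rho z)-1|\le\tfrac12Q\rho^2\sigma_s^2\qquad(|z|\le2R,\ -1\le\rho\le1).
\end{equation}
Let $r\in\G$. Lemma \ref{laplace} applies to $\E e^{zV_r}=\prod_sM_s(\rho_{rs}z)$, so none of the factors vanishes on $|z|\le2R$. Each $\psi_s(\rho_{rs}z)$ is therefore analytic on this disc, with real part at most $\frac12Q\rho_{rs}^2\sigma_s^2$ by \eqref{crude}. Apply Carath\'eodory's inequality to each of these functions, and Cauchy's estimate with Lemma \ref{laplace} to their sum. For $r\in\G$ and $j\ge3$, this yields
\begin{equation}\label{coeff}
|\rho_{rs}^ja_{sj}|\le Q\rho_{rs}^2\sigma_s^2\quad\text{for all }s,\qquad\qquad\Big|\sum_s\rho_{rs}^ja_{sj}\Big|\le\sqrt\eps.
\end{equation}
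In particular, $\psi_r$ itself is analytic on $|z|\le2R$, and $|a_{rj}|\le Q\sigma_r^2$.

\medskip

The main step is to remove the weights $\rho_{rs}^j$ from the sum in \eqref{coeff}. Fix an even $j\ge4$, let $w_s$ be the unit vector $u_s^{\otimes j/2}$, and consider the symmetric matrix
$$A=\sum_{s\in\G}a_{sj}w_sw_s^T.$$
Since $\inprod{w_r}{w_s}^2=\rho_{rs}^j$, it follows from \eqref{coeff}, \eqref{frame} and \eqref{bad} that
\begin{align*}
\|A\|_{HS}^2=\sum_{r\in\G}a_{rj}\sum_{s\in\G}\rho_{rs}^ja_{sj}
&\le\sum_{r\in\G}Q\sigma_r^2\Big(\sqrt\eps+Q\sum_{s\notin\G}\rho_{rs}^2\sigma_s^2\Big)\\
&\le Qk\sqrt\eps+Q^2k\eps\le2Q^2k\sqrt\eps.
\end{align*}
Let $I=\{r\in\G:\sigma_r^2>\eps^{1/4}\}$, and let $\Pi$ be the orthogonal projection onto the span of $\{w_r:r\in I\}$. Its rank is at most $k\eps^{-1/4}$, so
$$\tr(\Pi A)\le\|\Pi\|_{HS}\|A\|_{HS}\le\sqrt2\,Qk\eps^{1/8}.$$
For $s\in\G\setminus I$, \eqref{crude} gives $|M_s-1|\le1/2$ on $|z|\le2R$, and hence
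$$|\psi_s-(M_s-1)|\le|M_s-1|^2\le Q^2\sigma_s^4$$
there. The $j$th Taylor coefficient of $M_s$ is nonnegative because $j$ is even. Cauchy's estimate thus gives $a_{sj}\ge-Q^2\sigma_s^4$. Consequently,
$$\sum_{r\in I}a_{rj}=\tr(\Pi A)-\sum_{s\in\G\setminus I}a_{sj}|\Pi w_s|^2\le\sqrt2\,Qk\eps^{1/8}+Q^2k\eps^{1/4}\le k.$$
This holds for every even $j\ge4$, and $I$ does not depend on $j$. Setting $h_r=\psi_r(R)+\psi_r(-R)$, we obtain
\begin{equation}\label{average}
\sum_{r\in I}h_r=R^2\sum_{r\in I}\E Y_r^2+2\sum_{\substack{j\ge4\\ j\text{ even}}}2^{-j}\sum_{r\in I}a_{rj}\le2kR^2.
\end{equation}

\medskip

It remains to bound $\delta_r$ in terms of $h_r$, for $r\in I$. On the real line $\psi_r$ is convex and nonnegative. Hence $\re\psi_r(z)\le\psi_r(\re z)\le h_r$ for $|z|\le R$. Put
$$\beta_r=1+\frac{h_r}{\sigma_r^2R^2},\qquad\tilde\sigma_r=(\E Y_r^2)^{1/2},$$
and note that $0\le\sigma_r-\tilde\sigma_r\le\sqrt{\omega_r}$. By Carath\'eodory's inequality,
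$$\left|\psi_r(it)+\frac{\tilde\sigma_r^2t^2}2\right|\le\frac{4h_r|t|^3}{R^3}\le\frac{4\beta_r\sigma_r^2|t|^3}R\qquad(|t|\le R/2).$$
For $|t|\le T:=R/(32\beta_r)$, the right-hand side is at most $\sigma_r^2t^2/8$. Suppose that $\omega_r\le\sigma_r^2/16$, so that $\tilde\sigma_r^2\ge\sigma_r^2/2$. Then for $|t|\le T$,
\begin{align*}
\big|\E e^{it\xi_r}-e^{-\sigma_r^2t^2/2}\big|&\le2|t|\sqrt{\omega_r}+\big|e^{\psi_r(it)}-e^{-\tilde\sigma_r^2t^2/2}\big|\\
&\le2|t|\sqrt{\omega_r}+\frac{4\beta_r\sigma_r^2|t|^3}R\,e^{-\sigma_r^2t^2/8}.
\end{align*}
Esseen's inequality gives $\delta_r\le CR\sqrt{\omega_r}+C\beta_r/(\sigma_rR)$, and so
$$\sigma_r^3\delta_r\le CR\sigma_r\sqrt{\omega_r}+\frac{C\sigma_r^2\beta_r}R.$$
This also holds when $\omega_r>\sigma_r^2/16$, since then $\sigma_r^3\delta_r\le\sigma_r^2\le4\sigma_r\sqrt{\omega_r}$.

Now sum over $r$. By \eqref{omega}, $\sum_r\sigma_r\sqrt{\omega_r}\le k\eps^3$. By \eqref{average}, $\sum_{r\in I}\sigma_r^2\beta_r\le3k$. By \eqref{bad} and the definition of $I$, $\sum_{r\notin I}\sigma_r^3\le k\eps+k\eps^{1/8}$. Thus
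$$\Lambda\le CR\eps^3+\frac CR+\eps+\eps^{1/8}\le\frac{C_1}N,$$
which proves \eqref{claim}.
\end{proof}

\medskip

{\bf Remarks:}
\begin{enumerate}
\item Suppose that the $X_r$ have one fixed non-Gaussian law with all moments finite. By Cram\'er's theorem $X_1-X_2$ is not Gaussian, so there is a least even $m\ge4$ for which the $m$th cumulant of $X_1$ is nonzero. On some interval $0<|t|\le t_1\le1$, the function $\log|\E e^{itX_1}|+t^2/2$ then has constant sign and is of order $|t|^m$. Adding over the summands of $W_r$ at the frequency $t_1$ shows that $d(W_r)\ge c'\sigma_r^m$, where $c'>0$ depends on the law. Lemma \ref{reduce} and Jensen's inequality give $\Delta\ge c'\sqrt k\,(k/n)^{m/2}$. So $\Delta\to0$ requires $k=o(n^{m/(m+1)})$.

\item Only orthonormal directions are treated here. The extension to linearly independent unit vectors in \cite[Theorem 3]{meckes} does not hold as stated. Take random signs $X_r$, $a=n^{-1/6}$, $\theta_1=(0,1,\ldots,1)/\sqrt{n-1}$ and $\theta_2=ae_1+\sqrt{1-a^2}\,\theta_1$. For slowly varying cutoffs of $f(x)=a^2\cos((x_2-\sqrt{1-a^2}\,x_1)/a)$, the error approaches $n^{-1/3}|\cos1-e^{-1/2}|$, while the stated bound is $O(n^{-1/2})$. The proof there gives a bound in terms of the norms of the orthonormalized vectors.
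\end{enumerate}

\medskip

The proof of Theorem \ref{example} rests on an exact convolution identity. Let $q=1/100$. For an integer $b\ge1$, put
$$\ell_b(w)=\log\big(1-2q^b\cos w+q^{2b}\big)=-2\sum_{m\ge1}\frac{q^{bm}}m\cos mw,$$
$$L_b(\alpha,y)=\ell_b(\alpha+y)-\ell_b(\alpha)-y\,\ell_b'(\alpha)-\frac{y^2}2\ell_b''(\alpha).$$
Write $\gamma$ for the standard normal law and $\KL$ for relative entropy.

\begin{lemma}\label{family}
For each integer $b\ge1$ and each $\alpha\in\R$, there is a probability measure $\nu_{b,\alpha}$, of mean zero and variance one, such that
\begin{equation}\label{nu}
\log\int e^{tx}\,d\nu_{b,\alpha}(x)=\frac{t^2}2+L_b(\alpha,\sqrt b\,t)\qquad(t\in\R).
\end{equation}
These measures have the following properties.
\begin{enumerate}
\item $\KL(\nu_{b,\alpha}\,|\,\gamma)\le100^{-b}$.
\item $\nu_{1,\alpha}$ has a log-concave density, and its Laplace transform is at most $e^{t^2}$.
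\item If $U_0,\ldots,U_{b-1}$ are independent and $U_j$ has law $\nu_{1,\alpha+2\pi j/b}$, then $b^{-1/2}\sum_jU_j$ has law $\nu_{b,b\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=q^b$, $\mu=-\sqrt b\,\ell_b'(\alpha)$ and $s^2=1-b\,\ell_b''(\alpha)$. Since $|\ell_b''|\le3p$, we have $|s^2-1|\le0.03$. Hence $a:=2pe^{b/(2s^2)}\le2\cdot50^{-b}$. Let $\gamma'$ be the normal law with mean $\mu$ and variance $s^2$, and define $d\nu_{b,\alpha}=F\,d\gamma'$, where
$$F(x)=\frac{1+p^2-a\cos\big(\alpha+\sqrt b\,(x-\mu)/s^2\big)}{1+p^2-2p\cos\alpha}.$$
Then $|F-1|\le(a+2p)/(1-p)^2\le10^{-b}$, so $F$ is positive. The identity
$$\E\Big[e^{tsG}\cos\big(\alpha+\sqrt b\,G/s\big)\Big]=e^{s^2t^2/2-b/(2s^2)}\cos(\alpha+\sqrt b\,t)$$
gives \eqref{nu}. The total mass, mean and variance can be read off from \eqref{nu}.

The function $\log(d\gamma'/d\gamma)$ is a polynomial of degree at most two. Its integral with respect to $\nu_{b,\alpha}$ therefore equals its integral with respect to $\gamma$, which is nonpositive. Thus
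$$\KL(\nu_{b,\alpha}\,|\,\gamma)\le\KL(\nu_{b,\alpha}\,|\,\gamma')\le\int(F-1)^2\,d\gamma'\le100^{-b}.$$

For $b=1$ we have $(\log F)''\le s^{-4}a/(1-a)^2<s^{-2}$ and $|L_1(\alpha,t)|\le0.03\,t^2$. This proves (2).

Finally, the Fourier series shows that $\sum_{j=0}^{b-1}\ell_1(w+2\pi j/b)=\ell_b(bw)$. Hence $\sum_jL_1(\alpha+2\pi j/b,y)=L_b(b\alpha,by)$, and taking $y=t/\sqrt b$ proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Let $D\ge2$ be an integer, to be chosen in terms of $\delta$. The phases are ordered by reversing binary digits, as in the van der Corput sequence. For $r\ge1$, write $r-1=\sum_{l\ge0}\tau_l2^l$ with $\tau_l\in\{0,1\}$, and set
$$\alpha_{r,m}=\pi\tau_0+\frac\pi D\Big(m+\sum_{l\ge1}\tau_l2^{-l}\Big),\qquad0\le m<D.$$
Let the $U_{r,m}$ be independent with laws $\nu_{1,\alpha_{r,m}}$, and define
$$X_r=\frac1{\sqrt D}\sum_{m=0}^{D-1}U_{r,m}.$$
By Lemma \ref{family}, $X_r$ has mean zero and variance one, and $\E e^{tX_r}\le e^{t^2}$. Its density is log-concave, since convolution preserves log-concavity.

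First we bound $\delta_r$ from below. Using $|\sin jw|\le j|\sin w|$,
$$|\ell_1'''(w)+2q\sin w|\le2\sum_{j\ge2}j^3q^j|\sin w|\le q|\sin w|.$$
For fixed $r$, the phases $\alpha_{r,m}$ are spaced $\pi/D$ apart in one of the intervals $[0,\pi)$ and $[\pi,2\pi)$. Their sines have a common sign, and at least $\lfloor D/2\rfloor$ of the sines are at least $1/\sqrt2$ in absolute value. Hence $\kappa=\E X_r^3=D^{-3/2}\sum_m\ell_1'''(\alpha_{r,m})$ satisfies
$$cD^{-1/2}\le|\kappa|\le CD^{-1/2}.$$
The series for $\ell_1$ defines a bounded analytic function on the strip $|\operatorname{Im}w|\le2$. Continuing \eqref{nu} analytically, we get for $0<t\le1$
$$\E e^{itX_r}=\exp\left(-\frac{t^2}2-\frac{i\kappa t^3}6+O\Big(\frac{t^4}D\Big)\right),$$
and therefore
$$\E\sin(tX_r)=e^{-t^2/2}\left(-\frac{\kappa t^3}6+O\Big(\frac{t^4}D\Big)\right),$$
with absolute implied constants. So there is an absolute $t_0>0$ such that on $(0,t_0)$ the function $\E\sin(tX_r)$ has constant sign and modulus at least $ct^3/\sqrt D$.

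Fix a smooth probability density $\phi$ with compact support in $(0,t_0)$, and let $f(x)=\int\phi(t)\sin(tx)\,dt$. This is an odd Schwartz function, so $\E f(G)=0$. Integrating by parts,
$$\frac c{\sqrt D}\le|\E f(X_r)-\E f(G)|\le\delta_r\int|f'(x)|\,dx.$$
Thus $\delta_r\ge c_1/\sqrt D$ for all $r$, with $c_1>0$ absolute. Take $\delta_0=c_1/\sqrt2$ and $D=\lfloor c_1^2/\delta^2\rfloor$. Then $D\ge2$ and $\delta_r\ge\delta$, which proves the first part of the theorem.

\medskip

Next, let $k\le n/2$, and let $b\ge2$ be the largest power of two not exceeding $n/k$. Consider the blocks $J_i=\{(i-1)b+1,\ldots,ib\}$. As $r$ runs through one block, the lowest $\log_2b$ binary digits of $r-1$ take all possible values and the other digits stay fixed. The phases belonging to the block are therefore, for some $\alpha$ depending on $i$,
$$\alpha+\frac{2\pi}{bD}\Big(\tau_0\frac{bD}2+m\frac b2+j\Big),\qquad\tau_0\in\{0,1\},\quad0\le m<D,\quad0\le j<\frac b2.$$
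These are $bD$ equally spaced points on the circle. By Lemma \ref{family}, the normalized block sum $b^{-1/2}\sum_{r\in J_i}X_r$ has law $\nu_{bD,bD\alpha}$, whose relative entropy with respect to $\gamma$ is at most $100^{-bD}$. The block sums are independent. With $\theta_i=b^{-1/2}\mathbf 1_{J_i}$ for $i\le k$, it follows that $\KL(S_n\,|\,Z)\le k\,100^{-bD}$.

If $n$ is a power of two, use instead all $k'=n/b$ blocks, and note that $k\le k'<2k$. Apply a normalized Sylvester--Hadamard matrix of order $k'$ to the vector of normalized block sums, and keep the first $k$ coordinates. The resulting $\theta_i$ are orthonormal, with entries $\pm1/\sqrt n$. Relative entropy with respect to the standard Gaussian law is unchanged by an orthogonal map and does not increase on passing to a marginal. So in either case
$$\KL(S_n\,|\,Z)\le2k\,100^{-bD}.$$
Talagrand's inequality $\W_2^2\le2\KL$ \cite{tal} and Pinsker's inequality $2d_{TV}^2\le\KL$ bound all three distances in the theorem by $2\sqrt k\,10^{-bD}\le\sqrt k\,e^{-bD}$. Since $b\ge n/(2k)$ and $D\ge c_1^2/(2\delta^2)$, the proof is complete.
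\end{proof}

\end{document}
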